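\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\ix}[1]{\langle#1\rangle}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{\LARGE\bf Minimax Regret of Distributed Online LQR Control\\ for Unknown LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed online linear quadratic regulator (LQR) problem, $m$ networked agents control copies of an unknown linear time-invariant (LTI) system. The network cost is a sum of adversarial quadratic costs, each revealed to one agent only, and every agent must compete with the best centralized strongly stable controller in hindsight. Chang and Shahrampour proved an individual regret bound of $O(T^{2/3}\log T)$ for this problem. We determine the optimal rate. On every connected network of diameter $D$ and for every horizon $T\geq3$, the minimax individual regret is of order
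$$\sqrt{mT}+mD\log(1+T/D),$$
up to constants that do not depend on $m$, $T$ or the network. The leading term has no logarithmic factor, does not depend on the topology, and grows only as $\sqrt m$ although the cost grows as $m$. The cost matrices may be singular. The upper bound is attained in polynomial time by a distributed online Newton method whose exploration noise is shaped by the curvature of past costs. The lower bound holds even with unlimited message sizes.
\end{abstract}

\section{Introduction}
Online control asks how well a dynamical system can be regulated when its costs are revealed only after the actions are taken. For LTI systems with quadratic costs, this question extends LQR control to changing environments. Performance is measured by {\it regret}, the excess cost over the best fixed controller in hindsight \cite{cohen18}.

Two further difficulties arise in multi-agent applications. (I) The dynamics may be {\it unknown}, so that part of the control effort has to be spent on identification. (II) The cost may be {\it distributed}, so that an agent learns about remote costs only after a delay. Chang and Shahrampour \cite{cs} formulated a problem with both features. Their algorithm first identifies the system and then runs distributed gradient descent on a semi-definite program (SDP). Its individual regret is $O(T^{2/3}\log T)$, and to our knowledge this is still the best published bound for the problem. For a single agent, Cassel et al. \cite{cassel22} later obtained $O(\sqrt T\,\mathrm{poly}(\log T))$. For distributed online convex optimization without dynamics, the optimal rate is $m(1-\beta)^{-1/4}\sqrt T$ up to logarithms, where $1-\beta$ is the spectral gap of the network \cite{wan}. A combination of these two results would suggest the latter rate for distributed online LQR.

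We show that the true rate is smaller. We give an algorithm with individual regret
\begin{equation}\label{eq:rate}
O\big(\sqrt{mT}+mD\log(1+T/D)\big),
\end{equation}
and we prove a matching lower bound on every network. The two difficulties therefore contribute additively. The first term is the price of learning the dynamics from the data of all $m$ agents, and the second is the price of learning remote costs with a delay. For $m=1$, the bound is $O(\sqrt T)$, which also removes the logarithmic factors from the centralized guarantee for adversarial quadratic costs. All proofs are in the Appendix (Section \ref{appendix}).

\subsection{Related Literature}
\noindent{\bf (1) Distributed Online Control:} For known dynamics, $O(\sqrt T)$ regret is proved in \cite{cs21} for quadratic costs. Convex costs with adversarial disturbances are treated in \cite{cs23,chang26}, with additional logarithmic factors. For unknown dynamics, both \cite{cs} and \cite{cs23} explore and then commit, and both obtain the exponent $2/3$.

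\vspace{0.2cm}
\noindent{\bf (2) Unknown Dynamics and Time-Invariant Costs:} For a fixed positive definite cost, the optimal regret is of order $\sqrt T$ \cite{sf20,cassel20}, and Wang and Janson \cite{wj} attain this order in probability without logarithms. Lee et al. \cite{lee} study the gain from sharing data among several systems with fixed costs. Our lower bound for identification adapts the nearly uncontrollable instances of \cite{cassel20} to $m$ agents.

\vspace{0.2cm}
\noindent{\bf (3) Unknown Dynamics and Time-Varying Costs:} Simchowitz \cite{sim20} obtains $O(\sqrt T\,\mathrm{poly}(\log T))$ regret for strongly convex costs with a variant of the online Newton step \cite{hak}. We follow that work in measuring the movement of the iterates in a norm adapted to the losses. Cassel et al. \cite{cassel22} remove strong convexity by means of optimism. Like them, we apply a disturbance-action controller \cite{agarwal19} to estimated disturbances. Fixing the whole response to a disturbance at the time it occurs is an idea from system level synthesis \cite{sls,ho}.

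\vspace{0.2cm}
\noindent{\bf (4) Online Optimization:} Wan et al. \cite{wan} communicate in blocks, and they prove lower bounds by placing block-wise random losses at remote agents. We use both devices. Qiu et al. \cite{qiu} obtain $O(m(1-\beta)^{-1/2}\log^2T)$ regret for distributed exp-concave losses in fixed dimension, without dynamics. From bandit optimization we borrow exploration shaped by an inverse Hessian \cite{ahr,hl} and the use of increasing step sizes to create negative regret \cite{ble,corral}.

\section{Preliminaries and Problem Formulation}
\subsection{Notation}
\begin{center}
\begin{tabular}{|c||l|}
\hline
$[m]$ & $\{1,\ldots,m\}$\\ \hline
$\norm{\cdot}$, $\norm{\cdot}_F$ & Euclidean or spectral norm, and Frobenius norm\\ \hline
$X\bullet Y$ & $\Tr(X^\top Y)$\\ \hline
$\norm{X}_L$ & $\Tr(X^\top LX)^{1/2}$, for $L\succeq0$ and a vector or matrix $X$\\ \hline
$[X;Y]$ & $X$ stacked above $Y$\\ \hline
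$c$ & A constant depending only on the system parameters; it may change between lines\\ \hline
$a\lesssim a'$ & $a\leq ca'$\\ \hline
\end{tabular}
\end{center}
The {\it system parameters} are the numbers $d,k,\vartheta,\sigma,\lambda,\kappa_0,\gamma_0,\kappa,\gamma$ introduced below. They are known to the agents, as are $m$, $T$ and $C$.

\subsection{Distributed Online LQR Control with Unknown Dynamics}
We use the model of \cite{cs}. Agent $i\in[m]$ has state $x_{i,t}\in\R^d$ and input $u_{i,t}\in\R^k$, with
$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t},\qquad x_{i,1}=0.$$
The noises $w_{i,t}\sim\mathcal N(0,W)$ are independent. The covariance $W$ is known and satisfies $W\succeq\sigma^2I$ and $\Tr(W)\leq\lambda^2$. The matrix $\Theta:=[A\ B]$ is unknown, with $\norm{\Theta}_F\leq\vartheta$. We write $n:=d+k$ and $z_{i,t}:=[x_{i,t};u_{i,t}]$.

After acting in round $t$, agent $i$ observes matrices $Q_{i,t},R_{i,t}\succeq0$, each of trace at most $C$. The cost sequence is arbitrary but fixed in advance. Define
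$$L_{i,t}:=\frac1C\begin{pmatrix}Q_{i,t}&0\\0&R_{i,t}\end{pmatrix},\qquad L_t:=\frac1m\sum_{i=1}^mL_{i,t}.$$
Then $0\preceq L_t\preceq I$, and the network cost of a pair $z$, which is the sum of the $m$ local costs, equals $mC\norm{z}^2_{L_t}$.

\vspace{0.2cm}
\noindent{\bf Centralized Benchmark:} If $z^K_t$ is the trajectory of the controller $u=Kx$ started at zero, its cost is $J_T(K):=mC\,\E\sum_{t=1}^T\norm{z_t^K}^2_{L_t}$.

\vspace{0.2cm}
\noindent{\bf Regret Definition:} The individual regret of agent $j$ under an algorithm $\mathcal A$ is
\begin{equation}\label{eq:regret}
\Reg^j_T(\mathcal A):=mC\,\E\sum_{t=1}^T\norm{z_{j,t}}_{L_t}^2-\min_{K\in\Pi}J_T(K),
\end{equation}
where $\Pi$ is the set of $(\kappa,\gamma)$-strongly stable controllers, assumed non-empty.

\vspace{0.2cm}
\noindent{\bf Network Structure:} The agents are the nodes of a connected undirected graph. Its diameter is $D$, with the convention $D=1$ for $m=1$. Neighbors exchange messages once, at the end of each round. In \cite{cs} the graph is the support of a symmetric doubly stochastic matrix $P$ with second largest singular value $\beta<1$.

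Our algorithm uses the network only through an {\it averaging routine of latency $\tau$}, which gives every agent the average of $m$ local arrays within $\tau\geq1$ rounds. Summing up a breadth-first tree and broadcasting the result gives $\tau=2D$. Alternatively, the agents can apply the gossip step $(P-\mu I)/(1-\mu)$ once for each distinct eigenvalue $\mu\neq1$ of $P$, which gives $\tau\leq m$.

\subsection{Strong Stability}
\begin{definition}[\cite{cohen18}]
For $\kappa\geq1$ and $0<\gamma\leq1$, a controller $K$ is $(\kappa,\gamma)$-strongly stable if $\norm K\leq\kappa$ and $\norm{U^{-1}(A+BK)U}\leq1-\gamma$ for some $U$ with $\norm U\norm{U^{-1}}\leq\kappa$.
\end{definition}
Such a controller satisfies $\norm{(A+BK)^h}\leq\kappa(1-\gamma)^h$. As in \cite{cs}, the agents are given a $(\kappa_0,\gamma_0)$-strongly stable controller $K_0$.

\subsection{Disturbance Responses for LQR Control}
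Write $u_{i,t}=K_0x_{i,t}+v_{i,t}$ and $\omega_{i,t}:=W^{-1/2}w_{i,t-1}$, with $\omega_{i,1}:=0$ and $z_{i,0}:=0$. With $E_x:=[I;K_0]$ and $E_u:=[0;I]$, the dynamics read
\begin{equation}\label{eq:dyn}
z_{i,t}=E_x\Theta z_{i,t-1}+E_xW^{1/2}\omega_{i,t}+E_uv_{i,t}.
\end{equation}
Set
$$\rho:=\big(1-\tfrac12\min\{\gamma,\gamma_0\}\big)^{1/3},\qquad H:=\lceil\log T/\log(1/\rho)\rceil .$$
A {\it plan} is a vector in $\R^{kH}$ listing inputs for the lags $0,\ldots,H-1$. The matrix $S_h\in\R^{k\times kH}$ selects lag $h$, with $S_h:=0$ for $h\geq H$, and $S_{\leq h}:=[S_0;\ldots;S_h]$. Suppose that a disturbance $\omega$ is answered by the plan $M\omega$. Under a model $\Theta'$, its contribution to $z$ after $h$ rounds is $\Phi_h(M;\Theta')\omega$, where
\begin{equation}\label{eq:resp}
G_h(\Theta'):=\sum_{l=0}^h(E_x\Theta')^{h-l}E_uS_l,\qquad
\Phi_h(M;\Theta'):=(E_x\Theta')^hE_xW^{1/2}+G_h(\Theta')M.
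\end{equation}
We omit the model when it is $\Theta$. The matrix $M$ ranges over the ellipsoid
$$\Mc:=\{M\in\R^{kH\times d}:\norm M_\Omega\leq\nu\},\qquad
\Omega:=\mathrm{diag}(\rho^{-4h}I_k)_{h=0}^{H-1},\qquad
\nu:=\frac{(\kappa+\kappa_0)\kappa\lambda}{\sqrt{1-\rho^2}}.$$
Unlike the SDP feasible sets in \cite{cs}, this set does not depend on a system estimate.

\subsection{Challenges of Distributed Online LQR for Unknown Dynamical Systems}
Estimating every entry of $\Theta$ to accuracy $\epsilon$ takes about $\epsilon^{-2}$ exploratory samples, while an error of $\epsilon$ can cost $\epsilon T$. This balance produces the exponent $2/3$. Since the costs may be singular, strong convexity is not available to reduce the cost of the error. Exploration must instead adapt to the costs: it should be strong in directions where the past costs are flat and weak where they are curved. In addition, gradient descent on adversarial linear losses can have regret $m\sqrt T$ even when the system is known. Reaching \eqref{eq:rate} thus also requires a second-order update that tolerates both memory and delay.

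\section{Algorithm and Theoretical Results}
\subsection{Algorithm}
\noindent{\bf Schedule:} Time is divided into blocks $\Tc_b:=\{(b-1)\tau+1,\ldots,b\tau\}$. We write $b(t):=\lceil t/\tau\rceil$ and $\ix t:=b(t)-1$. Let $r:=\sqrt{T/m}$, and let $N_0$ be the smallest multiple of $4\tau$ with $N_0\geq c_0(r+H)$. Here $c_0\geq4$ is a sufficiently large constant depending only on the system parameters. Epoch $0$ is $\Ic_0:=[N_0]$. For $e\geq1$, set
$$N_e:=2^{e-1}N_0,\qquad \Ic_e:=\{N_e+1,\ldots,2N_e\},\qquad b_e:=N_e/\tau,\qquad r_e:=r(N_e/T)^{1/4}.$$
Round $T$ lies in epoch $\bar e$, whose last block is $\bar b$. The first half of $\Ic_e$ is $\Ic_e'$, and its first quarter is $\Ic_e''$.

\vspace{0.2cm}
\noindent{\bf Identification:} Epoch $e\geq1$ uses the weighted least-squares estimate
\begin{equation}\label{eq:ls}
\widehat\Theta_e:=\Big(\sum_{e'<e}a_{e,e'}\sum_{i\in[m],\,t\in\Ic'_{e'}}x_{i,t+1}z_{i,t}^\top\Big)\Big(\sum_{e'<e}a_{e,e'}\Lambda_{e'}\Big)^{\dagger},
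\qquad \Lambda_{e'}:=\sum_{i\in[m],\,t\in\Ic'_{e'}}z_{i,t}z_{i,t}^\top .
\end{equation}
The weights are $a_{e,0}:=1$ and $a_{e,e'}:=2^{e'-e}$ for $1\leq e'<e$, so their sum is at most $2$. The two sums belonging to an epoch are averaged during its last block. Within epoch $e$, the symbols $\widehat G_h$ and $\widehat\Phi_h$ denote \eqref{eq:resp} with the model $\widehat\Theta_e$.

\vspace{0.2cm}
\noindent{\bf Optimization:} For a block $b$ outside epoch $0$, agent $i$ forms the quadratic loss and its curvature matrix
$$f_{i,b}(M):=\sum_{t\in\Tc_b}\sum_{h<H}\norm{\widehat\Phi_h(M)}^2_{L_{i,t}},\qquad
F_{i,b}:=\sum_{t\in\Tc_b}\sum_{h<H}\widehat G_h^\top L_{i,t}\widehat G_h .$$
Both are zero in epoch $0$. Let $f_b$ and $F_b$ be their averages over the agents, and let $g_b:=\nabla f_b(M_b)$. Starting from $M_1:=0$ and $\Gamma_1:=N_0\Omega$, the update is
\begin{equation}\label{eq:ons}
\Gamma_{b+1}:=\Gamma_b+F_b,\qquad
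M_{b+1}:=\arg\min_{M\in\Mc}\norm{M-M_b+\eta_b\Gamma_{b+1}^{-1}g_b}_{\Gamma_{b+1}},\qquad
\eta_b:=\frac1{2-\sqrt{b/\bar b}}.
\end{equation}
The pair $(g_b,F_b)$ is averaged during block $b+1$. Hence all agents know $(M_b,\Gamma_b)$ at the end of block $b$, in time to compute their local gradients at $M_b$.

\vspace{0.2cm}
\noindent{\bf Exploration:} With $\bar\Gamma_e:=\Gamma_{b_e}$, the covariance of the exploration noise is
\begin{equation}\label{eq:V}
V_b:=r_e\Gamma_b^{-1}Z_e\Gamma_b^{-1}\quad(b_e\leq b<2b_e),\qquad
Z_e:=\sum_{h<H}\rho^hS_{\leq h}^\top\big(S_{\leq h}\bar\Gamma_e^{-1}S_{\leq h}^\top\big)^{-1}S_{\leq h}.
\end{equation}
Algorithm \ref{alg} combines these steps. The vectors $\zeta_{i,t}$ in it are independent standard Gaussians, of dimension $k$ in epoch $0$ and $kH$ afterwards.

\begin{algorithm}[ht]
\caption{Distributed Online LQR Control with Curvature-Shaped Exploration (agent $i$)}\label{alg}
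\begin{algorithmic}[1]
\STATE {\bf Require:} $m,T,C,W,K_0$, the system parameters, and an averaging routine of latency $\tau$.
\FOR{$t=1,\ldots,T$, where $t\in\Ic_e$}
\IF{$e=0$}
\STATE Apply $u_{i,t}=K_0x_{i,t}+\zeta_{i,t}$.
\ELSE
\STATE If $t=N_e+1$, compute $\widehat\Theta_e$ by \eqref{eq:ls} and $Z_e$ by \eqref{eq:V}.
\STATE Let $\widehat\omega_{i,t}$ be the projection of $W^{-1/2}(x_{i,t}-\widehat\Theta_ez_{i,t-1})$ onto the ball of radius $mT$.\label{ln:clip}
\STATE Form the plan $p_{i,t}=M_{\ix t}\widehat\omega_{i,t}+V_{\ix t}^{1/2}\zeta_{i,t}$.
\STATE Apply $u_{i,t}=K_0x_{i,t}+\sum_{s=N_e+1}^tS_{t-s}p_{i,s}$.
\ENDIF
\STATE Observe $Q_{i,t},R_{i,t}$ and run one round of the averaging routine.
\IF{$t$ is the last round of a block $b$}
\STATE If $b\geq2$, compute $(M_b,\Gamma_b)$ from $(g_{b-1},F_{b-1})$ by \eqref{eq:ons}.
\STATE Start averaging $(\nabla f_{i,b}(M_b),F_{i,b})$. If block $b+1$ ends the epoch, include the local sums for \eqref{eq:ls}.
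\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

All matrices have dimension $O(d+kH)$, and \eqref{eq:ons} minimizes a convex quadratic over one ellipsoid. The work per round and the message size are therefore polynomial in $d$, $k$ and $H=O(\log T)$.

\subsection{Theoretical Results: Regret Bounds}
\begin{theorem}\label{T:upper}
For all $m\geq1$, $T\geq3$ and $\tau\geq1$, every admissible system and cost sequence, and every agent $j$, Algorithm \ref{alg} satisfies
$$\Reg_T^j\leq c\,C\Big(\sqrt{mT}+m\tau\log(1+T/\tau)\Big),$$
where $c$ depends only on the system parameters. With $\tau=2D$, this is the rate \eqref{eq:rate}.
\end{theorem}

For the lower bound, let $E_{11}$ denote a matrix of the required size with a one in position $(1,1)$ and zeros elsewhere.

\begin{theorem}\label{T:lower}
There is an absolute constant $c_*>0$ with the following property. Fix $d,k\geq1$, $T\geq3$, a connected graph, and a possibly randomized algorithm with unlimited message sizes. Let $A=\frac12E_{11}$, $W=I$, $K_0=0$, $\kappa\geq1$ and $\gamma\leq\frac12$. Then there are $B=\theta E_{11}$ with $\theta\in[0,1]$, an admissible cost sequence and an agent $j$ such that
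$$\Reg_T^j\geq c_*C\Big(\sqrt{mT}+mD\log(1+T/D)\Big).$$
\end{theorem}

The two theorems determine the minimax regret up to a constant whenever the system parameters admit these instances. This is the case if $\vartheta\geq2$, $\sigma\leq1$, $\lambda^2\geq d$ and $\gamma,\gamma_0\leq\frac12$.

\begin{remark}
With its network factors displayed, the bound of \cite{cs} has order $mT^{2/3}\log T+m^{3/2}(1-\beta)^{-1}T^{2/3}$. It holds for large $T$, on an event of high probability. Theorem \ref{T:upper} bounds the expectation \eqref{eq:regret} itself, for every $T\geq3$. The centralized result of \cite{cassel22} covers general convex costs and holds with high probability. For the expected regret with quadratic costs, Theorem \ref{T:upper} improves its rate to $O(\sqrt T)$.
\end{remark}

\begin{remark}
The topology affects only the logarithmic term. For $0<\beta<1$ and the Chebyshev polynomial $\mathsf T_l$, the matrix $\mathsf T_l(P/\beta)/\mathsf T_l(1/\beta)$ is within $2(1+\sqrt{1-\beta})^{-l}$ of the averaging matrix. Once this number is below $1/m$, all entries are non-zero, so $D\leq l$. The regret with $\tau=2D$ is thus $O(\sqrt{mT}+m(1-\beta)^{-1/2}\log(2m)\log T)$. The lower bound of \cite{wan} for general convex losses does not apply, because our losses are squared seminorms of affine maps.
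\end{remark}

\begin{remark}
The algorithm of \cite{cs} gossips SDP iterates. Ours uses the same links, but it needs a spanning tree or the spectrum of $P$, and its messages are sums of gradients, curvature matrices and regression statistics. These carry information about the local costs, and we make no privacy claim. We also do not claim that the dependence of $c$ on the system parameters is optimal.
\end{remark}

\subsection{Key Technical Challenges in the Proof}
Let $M^*$ represent the benchmark. Least squares is accurate on the controllers that have been played, whereas the regret also involves the model error at $M^*$. The noise \eqref{eq:V} transfers the accuracy from $M_b$ to $M^*$, at a price governed by $\norm{M_b-M^*}_{\Gamma_b}^2$. Adversarial costs can make this distance large. However, the increasing step sizes in \eqref{eq:ons} put the same distance into the optimization regret with a negative sign, and that term absorbs the price.

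Three further choices avoid logarithmic losses. (i) The simpler covariance $r_e\Gamma_b^{-1}$ would lead to a log-determinant in dimension $kH$. The cost of \eqref{eq:V} instead telescopes to $O(r_e)$. (ii) The gains used in an epoch are determined by the cost sequence and the data of earlier epochs. The regressors are therefore conditionally Gaussian, and the least-squares error has bounded moments in the norm of their covariance. (iii) The loss at lag $h$ involves only $k(h+1)$ rows of $M$ and decays geometrically in $h$. Treating each lag separately keeps $H$ out of the delay term.

\section{Conclusion}
We showed that distributed online LQR control with unknown dynamics has minimax individual regret of order $\sqrt{mT}+mD\log(1+T/D)$ on every connected network. Relative to the size of the network cost, cooperation divides the price of identification by $\sqrt m$, and communication adds only a logarithmic term. The optimal dependence on the dimensions and stability margins, and the extension to costs that react to the agents' trajectories, are left open.

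\section{Appendix}\label{appendix}
The proofs are organized as follows.
\begin{enumerate}
\item Section \ref{sec:A} compares the responses of the true and the estimated system.
\item Section \ref{sec:B} bounds the estimation error at the iterates and at the benchmark.
\item Section \ref{sec:C} analyzes the Newton update, the delay and the cost of exploration.
\item Sections \ref{sec:D} and \ref{sec:E} prove Theorems \ref{T:upper} and \ref{T:lower}.
\end{enumerate}

In Sections \ref{sec:A}--\ref{sec:C} we assume $N_0<T$, and the constants do not depend on $c_0$. We complete the last epoch with zero costs. Then $N_e<T$ for $e\leq\bar e$, $\bar b\tau<2T$ and $r_e\leq r\leq N_0$.

Fix $K\in\Pi$ and define $M^*$ by $S_hM^*:=(K-K_0)(A+BK)^hW^{1/2}$ for $h<H$. Since $\norm{S_hM^*}_F\leq(\kappa+\kappa_0)\kappa\lambda\rho^{3h}$, we have $M^*\in\Mc$. The recursion $\Phi_h(M)=E_x\Theta\Phi_{h-1}(M)+E_uS_hM$ gives
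\begin{equation}\label{eq:bench}
\Phi_h(M^*)=[I;K](A+BK)^hW^{1/2},\qquad h<H.
\end{equation}
We set
$$\Psi_b:=\norm{M_b-M^*}^2_{\Gamma_b},\qquad
\bar\Psi_e:=\frac1{b_e}\sum_{b=b_{e-1}}^{2b_e-1}\Psi_b\quad(e\geq2),\qquad \pi_e:=\sqrt{N_e/T}.$$
We often use that, for $0\preceq L\preceq I$,
\begin{equation}\label{eq:diff}
\big|\norm X_L^2-\norm Y_L^2\big|\leq(\norm X_F+\norm Y_F)\norm{X-Y}_L,\qquad \norm{X-Y}_L\leq\norm{X-Y}_F .
\end{equation}

\subsection{Responses of Two Similar LTI Systems}\label{sec:A}
\begin{lemma}\label{L:decay}
For any values of the system estimates, $\Tr(Z_e\bar\Gamma_e^{-1})\lesssim1$ and $V_b\preceq c\,\Omega^{-1}$. Moreover, for $h\geq0$ and $M\in\Mc$,
$$\norm{(E_x\Theta)^h}\lesssim\rho^{3h},\qquad
\norm{G_h\Omega^{-1/2}}_F+\norm{\Phi_h(M)}_F+\norm{G_hV_b^{1/2}}_F\lesssim\rho^{2h}.$$
\end{lemma}
\begin{proof}
The $h$-th term of $\bar\Gamma_e^{-1/2}Z_e\bar\Gamma_e^{-1/2}$ is $\rho^h$ times an orthogonal projection of rank $k(h+1)$. This gives the trace bound and $Z_e\preceq\bar\Gamma_e/(1-\rho)$. As $\bar\Gamma_e\preceq\Gamma_b$ for $b\geq b_e$, we get $V_b\preceq cr_e\Gamma_b^{-1}\preceq c(r_e/N_0)\Omega^{-1}\preceq c\,\Omega^{-1}$.

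For $h\geq1$ we have $(E_x\Theta)^h=E_x(A+BK_0)^{h-1}\Theta$, whose norm is at most $c\rho^{3h}$. Since $\norm{S_l\Omega^{-1/2}}\leq\rho^{2l}$, it follows that $\norm{G_h\Omega^{-1/2}}\lesssim\sum_{l\leq h}\rho^{3(h-l)+2l}\lesssim\rho^{2h}$. This matrix has $n$ rows, so the Frobenius norm obeys the same bound. The last two bounds follow from $\norm M_\Omega\leq\nu$ and $V_b\preceq c\,\Omega^{-1}$.
\end{proof}

\begin{lemma}\label{L:pert}
Suppose that $Y_h=X_h+\sum_{l<h}U_{h,l}\Delta Y_l$ for $0\leq h\leq h_0$, where $\norm{X_h}_F\leq a\rho^h$ and $\norm{U_{h,l}}\leq c_1\rho^{2(h-l)}$. If $\norm\Delta\leq\epsilon_0:=(1-\rho)/(2c_1)$, then
$$\norm{Y_h-X_h}_F\leq a\rho^h\frac{\norm\Delta}{\epsilon_0},\qquad
\sum_{h\leq h_0}\rho^h\norm{Y_h-X_h}_F\leq\frac1{\epsilon_0}\sum_{h\leq h_0}\rho^h\norm{\Delta X_h}_F .$$
\end{lemma}
\begin{proof}
If the first bound holds for all $l<h$, then $\norm{Y_l}_F\leq2a\rho^l$. Hence $\norm{Y_h-X_h}_F\leq2ac_1\norm\Delta\sum_{l<h}\rho^{2h-l}\leq a\rho^h\norm\Delta/\epsilon_0$, which completes the induction. Exchanging the order of summation gives
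$$\sum_h\rho^h\norm{Y_h-X_h}_F\leq\frac1{2\epsilon_0}\sum_l\rho^l\norm{\Delta Y_l}_F
\leq\frac1{2\epsilon_0}\sum_l\rho^l\norm{\Delta X_l}_F+\frac12\sum_l\rho^l\norm{Y_l-X_l}_F .$$
Rearranging proves the second bound.
\end{proof}

By Lemma \ref{L:decay}, we can fix $c_1$ so that $\norm{(E_x\Theta)^{h-1}E_x}$ and $\norm{G_{h-1}MW^{-1/2}}$ are at most $c_1\rho^{2h}$ for all $h\geq1$ and $M\in\Mc$. This fixes $\epsilon_0$.

\vspace{0.2cm}
\noindent{\bf Auxiliary Process:} We analyze a process that is driven by the same noise as Algorithm \ref{alg} and differs from it in two ways. The projection in line \ref{ln:clip} is omitted, and $\widehat\Theta_e$ is replaced by $\Theta$ whenever \eqref{eq:ls} is farther than $\epsilon_0$ from $\Theta$. All symbols refer to this process until the last step of Section \ref{sec:D}. Thus $\Delta_e:=\widehat\Theta_e-\Theta$ always satisfies $\norm{\Delta_e}\leq\epsilon_0$. Define
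$$\epsilon_e(M):=\Big(\sum_{h<H}\rho^h\norm{\Delta_e\Phi_h(M)}_F^2\Big)^{1/2}\quad(e\geq1),\qquad
X_{s,h}:=\big[\Phi_h(M_{\ix s})\ \ G_hV_{\ix s}^{1/2}\big].$$
Let $\Fc_0$ be trivial, and for $e\geq1$ let $\Fc_e$ be generated by all $\omega_{i,s},\zeta_{i,s}$ with $s\leq N_e$. The matrices $M_{\ix s},V_{\ix s}$ for $s\in\Ic_e$ are functions of the fixed cost sequence and of $\widehat\Theta_1,\ldots,\widehat\Theta_e$. They are therefore $\Fc_e$-measurable.

\begin{corollary}\label{C:resp}
The following statements hold in every epoch $e\geq1$.

(i) For $M\in\Mc$,
$$\norm{\widehat\Phi_h(M)}_F+\norm{\widehat G_h\Omega^{-1/2}}_F\lesssim\rho^h,\qquad
\norm{(\widehat G_h-G_h)\Omega^{-1/2}}_F\lesssim\norm{\Delta_e}\rho^h,$$
and $\sum_{h<H}\rho^h\norm{\widehat\Phi_h(M)-\Phi_h(M)}_F\lesssim\epsilon_e(M)$.

(ii) There are $\Fc_e$-measurable matrices $Y^0_h$ and $Y_{s,h}=[Y^\omega_{s,h}\ Y^\zeta_{s,h}]$, common to all agents, such that
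\begin{equation}\label{eq:lin}
z_{i,t}=Y^0_{t-N_e}z_{i,N_e}+\sum_{s=N_e+1}^tY_{s,t-s}[\omega_{i,s};\zeta_{i,s}],\qquad t\in\Ic_e.
\end{equation}
They satisfy $\norm{Y_h^0}_F,\norm{Y_{s,h}}_F\lesssim\rho^h$ and
$$\norm{Y_{s,h}-X_{s,h}}_F\lesssim\norm{\Delta_e}\rho^h,\qquad
\sum_{h<H:\,s+h\in\Ic_e}\rho^h\norm{Y^\omega_{s,h}-\Phi_h(M_{\ix s})}_F\lesssim\epsilon_e(M_{\ix s}).$$

(iii) If $c_0$ is large enough, then $\E\norm{z_{i,t}}^8\lesssim1$ for all $i$ and $t$.

In epoch $0$, \eqref{eq:lin} holds with no initial term, with $s$ starting from $1$, and with $Y_{s,h}=(E_x\Theta)^h[E_xW^{1/2}\ E_u]$.
\end{corollary}
\begin{proof}
(i) Unrolling the recursion for $\widehat\Phi_h$ gives
$$\widehat\Phi_h(M)=\Phi_h(M)+\sum_{l<h}(E_x\Theta)^{h-l-1}E_x\Delta_e\widehat\Phi_l(M).$$
The same identity relates $\widehat G_h\Omega^{-1/2}$ to $G_h\Omega^{-1/2}$. Apply Lemma \ref{L:pert}, and note that $\sum_{h<H}\rho^h\norm{\Delta_e\Phi_h(M)}_F\lesssim\epsilon_e(M)$ by Cauchy--Schwarz.

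(ii) Since $\widehat\omega_{i,s}=\omega_{i,s}-W^{-1/2}\Delta_ez_{i,s-1}$, unrolling \eqref{eq:dyn} gives
$$z_{i,t}=(E_x\Theta)^{t-N_e}z_{i,N_e}+\sum_{s=N_e+1}^t\Big(X_{s,t-s}[\omega_{i,s};\zeta_{i,s}]-G_{t-s}M_{\ix s}W^{-1/2}\Delta_ez_{i,s-1}\Big).$$
Hence \eqref{eq:lin} holds with
$$Y_{s,h}=X_{s,h}-\sum_{l<h}G_{h-l-1}M_{\ix{s+l+1}}W^{-1/2}\Delta_eY_{s,l}.$$
The matrices $Y_h^0$ obey this recursion with $s=N_e$ and with $(E_x\Theta)^h$ in place of $X_{s,h}$. Apply Lemma \ref{L:pert} to $Y^0$, $Y^\omega$ and $Y^\zeta$ separately. The formula for epoch $0$ follows directly from \eqref{eq:dyn}.

(iii) The claim is clear in epoch $0$. Afterwards, \eqref{eq:lin} gives $\norm{z_{i,t}}_{L^8}\leq c\rho^{t-N_e}\norm{z_{i,N_e}}_{L^8}+c$. For large $c_0$ we have $c\rho^{N_e}\leq\frac12$. The moments are then bounded at the ends of the epochs, and hence at all times.
\end{proof}

\subsection{Precision of the System Estimates}\label{sec:B}
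We use two facts about a function $X$ of a standard Gaussian vector. If $X$ is $a$-Lipschitz, then $\mathrm{Var}(X)\leq a^2$ and $\Pr(|X-\E X|>a\sqrt{2q})\leq2\exp(-q)$ \cite[Theorems 3.20 and 5.6]{blm}. If $X$ is a polynomial of degree at most two, then $\norm X_{L^p}\leq(p-1)\norm X_{L^2}$ for $p\geq2$ \cite[Chapter 5]{janson}.

\begin{lemma}\label{L:ls}
If $c_0$ is large enough, there are an event $\Ec$ with $\Pr(\Ec^c)\lesssim(mT)^{-6}$ and random variables $\Xi_e\geq0$ with $\E\,\Xi_e\lesssim1$ such that the following holds on $\Ec$. No estimate is replaced, and for $1\leq e\leq\bar e$,
\begin{equation}\label{eq:insample}
\norm{\Delta_e}^2\lesssim\frac{\Xi_e}{\sqrt{mT}},\qquad
\sum_{e'=1}^{e-1}a_{e,e'}\sum_{s\in\Ic''_{e'}}\sum_{h<H}\norm{\Delta_eX_{s,h}}_F^2\lesssim\frac{\Xi_e}m .
\end{equation}
\end{lemma}
\begin{proof}
Let $q:=7\log(mT)$. We first fix $e\geq0$, condition on $\Fc_e$, and write $\bar\Lambda_e:=\E[\Lambda_e|\Fc_e]$.

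{\it The Gram matrix.} By \eqref{eq:lin}, the trajectories in the epoch are an affine function of its Gaussian variables. The linear part has operator norm at most $\sum_h\max_s\norm{Y_{s,h}}\lesssim1$. For fixed $y\in\R^n$, the variable $\norm y_{\Lambda_e}$ is thus $c\norm y$-Lipschitz, and its second moment is $\norm y^2_{\bar\Lambda_e}$. So there is a constant $c_2$ such that, with probability at least $1-2\exp(-q)$,
$$\big|\norm y_{\Lambda_e}-\norm y_{\bar\Lambda_e}\big|\leq c_2\sqrt q\norm y .$$
Put $\mu:=(12nc_2)^2q$ and $\widetilde\Lambda_e:=\bar\Lambda_e+\mu I$. Take $y=\widetilde\Lambda_e^{-1/2}y'$, where $y'$ is a basis vector or the normalized sum of two basis vectors. Then $\norm y\leq\mu^{-1/2}$ and $\norm y_{\bar\Lambda_e}\leq1$, so $|y^\top(\Lambda_e-\bar\Lambda_e)y|\leq1/(4n)$. By polarization, all entries of $\widetilde\Lambda_e^{-1/2}(\Lambda_e-\bar\Lambda_e)\widetilde\Lambda_e^{-1/2}$ are at most $1/(2n)$ in absolute value. Therefore, with probability at least $1-2n^2\exp(-q)$,
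\begin{equation}\label{eq:gram}
\Lambda_e\succeq\tfrac12\widetilde\Lambda_e-\mu I .
\end{equation}

{\it The noise term.} Let $\Upsilon_e:=\sum_{i,\,t\in\Ic_e'}w_{i,t}z_{i,t}^\top$ and $\chi_e:=\norm{\Upsilon_e\widetilde\Lambda_e^{-1/2}}_F^2$. The summands are uncorrelated and centered, so
$$\E[\chi_e|\Fc_e]=\Tr(W)\Tr(\widetilde\Lambda_e^{-1}\bar\Lambda_e)\leq n\lambda^2.$$
The entries of $\Upsilon_e\widetilde\Lambda_e^{-1/2}$ are Gaussian polynomials of degree at most two. Hence $\norm{\sqrt{\chi_e}}_{L^p}\leq p\lambda\sqrt n$ for $p\geq2$. In particular, $\E\chi_e^2\lesssim1$, and Markov's inequality with $p=q$ gives $\chi_e\leq9q^2n\lambda^2$ with probability at least $1-\exp(-q)$.

Let $\Ec$ be the event that this bound and \eqref{eq:gram} hold in all epochs. There are at most $T$ epochs, so $\Pr(\Ec^c)\lesssim(mT)^{-6}$. Define
$$\bar\chi_e:=\sum_{e'=0}^{e-1}a_{e,e'}\chi_{e'},\qquad
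\Xi_e:=\bar\chi_e\Big(1+\sum_{e'=1}^{e-1}a_{e,e'}\bar\chi_{e'}\Big).$$
The weights sum to at most $2$, so $\E\,\Xi_e\lesssim1$ by Cauchy--Schwarz.

{\it The estimate.} For $2\leq t\leq N_0$ we have $\E z_{i,t}z_{i,t}^\top\succeq E_xWE_x^\top+E_uE_u^\top\succeq I/c$. Since $mN_0\geq c_0\sqrt{mT}$, this gives $\bar\Lambda_0\succeq(c_0\sqrt{mT}/c)I$, which dominates $8\mu I$ for large $c_0$. On $\Ec$, inequality \eqref{eq:gram} then yields $\sum_{e'}a_{e,e'}\Lambda_{e'}\succeq\frac14\sum_{e'}a_{e,e'}\widetilde\Lambda_{e'}$. Let $\Delta$ be the error of \eqref{eq:ls} before any replacement. It solves $\Delta\sum_{e'}a_{e,e'}\Lambda_{e'}=\sum_{e'}a_{e,e'}\Upsilon_{e'}$, so
$$\frac14\sum_{e'}a_{e,e'}\norm{\Delta^\top}^2_{\widetilde\Lambda_{e'}}\leq\sum_{e'}a_{e,e'}\Delta\bullet\Upsilon_{e'}
\leq\Big(\bar\chi_e\sum_{e'}a_{e,e'}\norm{\Delta^\top}^2_{\widetilde\Lambda_{e'}}\Big)^{1/2}.$$
Consequently,
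\begin{equation}\label{eq:basic}
\sum_{e'<e}a_{e,e'}\norm{\Delta^\top}^2_{\bar\Lambda_{e'}}\leq16\bar\chi_e .
\end{equation}
The term $e'=0$ gives $\norm\Delta^2\lesssim\bar\chi_e/(c_0\sqrt{mT})$. On $\Ec$ we have $\bar\chi_e\lesssim\log^2(mT)\lesssim\sqrt{mT}$, so $\norm\Delta\leq\epsilon_0$ for large $c_0$. Hence $\Delta_e=\Delta$, and the first bound in \eqref{eq:insample} follows.

For $e'\geq1$ we have $N_{e'}\geq4H$, so \eqref{eq:lin} implies $\bar\Lambda_{e'}\succeq m\sum_{s\in\Ic''_{e'}}\sum_{h<H}Y_{s,h}Y_{s,h}^\top$. By Corollary \ref{C:resp}(ii),
$$\norm{\Delta_eX_{s,h}}_F^2\leq2\norm{\Delta_eY_{s,h}}_F^2+c\rho^{2h}\norm{\Delta_e}^2\norm{\Delta_{e'}}^2 .$$
Sum this inequality and use \eqref{eq:basic} together with $T\norm{\Delta_e}^2\norm{\Delta_{e'}}^2\lesssim\bar\chi_e\bar\chi_{e'}/m$. This proves the second bound.
\end{proof}

Lemma \ref{L:ls} concerns the controllers of earlier epochs. The next lemma extends it to the current controllers and to the benchmark. Define
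$$\Err_e:=\sum_{s\in\Ic_e}\big(\epsilon_e(M_{\ix s})+\epsilon_e(M^*)\big).$$

\begin{lemma}\label{L:transfer}
On $\Ec$, for $2\leq e\leq\bar e$, we have $\Err_e\lesssim r_e\sqrt{\Xi_e}+\sqrt{r_e\Xi_e\,\pi_e\bar\Psi_e}$.
\end{lemma}
\begin{proof}
Fix $e$. For $1\leq e'\leq e$, let $\phi_{e'}:=\sum_{h<H}\rho^h\norm{\Delta_eG_h\bar\Gamma_{e'}^{-1/2}}_F^2$. We first show that
\begin{equation}\label{eq:phi}
\phi_{e-1}\lesssim\frac{\Xi_e}{mN_er_e}.
\end{equation}
Let $1\leq e'<e$ and $b_{e'}\leq b<b_{e'+1}$, and let $y^\top$ be a row of $\Delta_eG_h$. By \eqref{eq:resp}, $y=S_{\leq h}^\top y'$ for some $y'$. Put $N:=S_{\leq h}\bar\Gamma_{e'}^{-1}S_{\leq h}^\top$ and $y'':=S_{\leq h}\Gamma_b^{-1}y$. We keep only the $h$-th term of $Z_{e'}$ and expand $\norm{y''-Ny'/5}^2_{N^{-1}}\geq0$ to get
$$y^\top V_by\geq r_{e'}\rho^h\norm{y''}^2_{N^{-1}}\geq r_{e'}\rho^h\Big(\frac25y^\top\Gamma_b^{-1}y-\frac1{25}y^\top\bar\Gamma_{e'}^{-1}y\Big).$$
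Since $\Gamma_b\preceq\bar\Gamma_{e'+1}$, summing over the rows and over $h$ gives
$$\sum_{h<H}\norm{\Delta_eG_hV_b^{1/2}}_F^2\geq r_{e'}\Big(\frac25\phi_{e'+1}-\frac1{25}\phi_{e'}\Big).$$
Let $\upsilon_{e'}:=a_{e,e'}N_{e'}r_{e'}$. Consecutive weights have ratio $\upsilon_{e'+1}/\upsilon_{e'}=2^{9/4}<5$. Together with \eqref{eq:insample}, this yields
$$\frac15\sum_{e'=1}^{e-1}\upsilon_{e'}\phi_{e'+1}-\frac{\upsilon_1\phi_1}{25}
\leq\sum_{e'=1}^{e-1}\upsilon_{e'}\Big(\frac25\phi_{e'+1}-\frac1{25}\phi_{e'}\Big)\lesssim\frac{\Xi_e}m .$$
As $\bar\Gamma_1=N_0\Omega$, we also have $\upsilon_1\phi_1\lesssim r\norm{\Delta_e}^2\lesssim\Xi_e/m$. For $e=2$ this is \eqref{eq:phi}. For $e\geq3$, the term $e'=e-2$ on the left gives \eqref{eq:phi}.

For $b\geq b_{e-1}$ we have $\Gamma_b\succeq\bar\Gamma_{e-1}$, so the triangle inequality gives
\begin{equation}\label{eq:tri}
|\epsilon_e(M_b)-\epsilon_e(M^*)|^2\leq\sum_{h<H}\rho^h\norm{\Delta_eG_h(M_b-M^*)}_F^2\leq\phi_{e-1}\Psi_b .
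\end{equation}
By \eqref{eq:insample}, the average of $\epsilon_e(M_{\ix s})^2$ over $s\in\Ic''_{e-1}$ is at most $c\,\Xi_e/(mN_e)$. We average \eqref{eq:tri} with $b=\ix s$ over these rounds to bound $\epsilon_e(M^*)$, and then over $s\in\Ic_e$. With \eqref{eq:phi}, we obtain
$$\epsilon_e(M^*)^2+\frac1{N_e}\sum_{s\in\Ic_e}\epsilon_e(M_{\ix s})^2\lesssim\frac{\Xi_e}{mN_e}\Big(1+\frac{\bar\Psi_e}{r_e}\Big).$$
Hence $\Err_e^2\lesssim\Xi_e(N_e/m)(1+\bar\Psi_e/r_e)$. The claim follows from $N_e/m=r_e^2\pi_e$ and $\pi_e\leq1$.
\end{proof}

\subsection{Bound of the Distributed Online Newton Update}\label{sec:C}
The bounds in this section hold on every sample path. Let $\ell:=\log(1+T/\tau)$. For $h<H$, let $F_{t,h}:=\widehat G_h^\top L_t\widehat G_h$, with $F_{t,h}:=0$ in epoch $0$. Define
$$q_{t,h}:=\Tr(F_{t,h}\Gamma_{b(t)+1}^{-1}),\qquad \xi_b:=\norm{g_b}_{\Gamma_{b+1}^{-1}},$$
with $\xi_b:=0$ for $b\leq0$. Corollary \ref{C:resp}(i) and $\tau\leq N_0$ imply
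\begin{equation}\label{eq:F}
F_{t,h}\preceq c\rho^{2h}\Gamma_1/N_0,\qquad F_b\preceq c\,\Gamma_1 .
\end{equation}

\begin{lemma}\label{L:pot}
We have $\sum_tq_{t,h}\lesssim(h+1)\ell$ for each $h<H$, and $\sum_b\xi_b^2\lesssim\tau\ell$.
\end{lemma}
\begin{proof}
Let $\Gamma_{b,h}:=\Gamma_1+\sum_{t\leq(b-1)\tau}F_{t,h}\preceq\Gamma_b$. By concavity of $\log\det$,
$$\sum_{t\in\Tc_b}q_{t,h}\leq\Tr\big((\Gamma_{b+1,h}-\Gamma_{b,h})\Gamma_{b+1,h}^{-1}\big)\leq\log\det\Gamma_{b+1,h}-\log\det\Gamma_{b,h}.$$
Whatever the estimates are, $F_{t,h}$ is supported on the first $k(h+1)$ coordinates. Thus $\Gamma_1^{-1/2}(\sum_tF_{t,h})\Gamma_1^{-1/2}$ has rank at most $k(h+1)$, and its norm is at most $cT/N_0$ by \eqref{eq:F}. Summing over $b$ gives $\sum_tq_{t,h}\leq k(h+1)\log(1+cT/N_0)\lesssim(h+1)\ell$.

Outside epoch $0$, we have $g_b=2\sum_{t\in\Tc_b}\sum_h\widehat G_h^\top L_t\widehat\Phi_h(M_b)$. Hence $\xi_b\lesssim\sum_{t\in\Tc_b}\sum_h\rho^h\sqrt{q_{t,h}}$, and Cauchy--Schwarz gives $\xi_b^2\lesssim\tau\sum_{t\in\Tc_b}\sum_h\rho^hq_{t,h}$. The second claim now follows from the first.
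\end{proof}

\begin{theorem}\label{T:ons}
The iterates \eqref{eq:ons} satisfy
$$\sum_{b=1}^{\bar b}\big(f_b(M_b)-f_b(M^*)\big)\leq\nu^2N_0+c\tau\ell-\frac1{16}\sum_{e=2}^{\bar e}\pi_e\bar\Psi_e .$$
\end{theorem}
\begin{proof}
Since $f_b$ is quadratic, $f_b(M_b)-f_b(M^*)=g_b\bullet(M_b-M^*)-\norm{M_b-M^*}^2_{F_b}$. The projection in \eqref{eq:ons} is non-expansive in $\norm\cdot_{\Gamma_{b+1}}$, so
$$\Psi_{b+1}\leq\Psi_b+\norm{M_b-M^*}_{F_b}^2-2\eta_b\,g_b\bullet(M_b-M^*)+\eta_b^2\xi_b^2 .$$
As $\frac12\leq\eta_b\leq1$, these two relations give
$$f_b(M_b)-f_b(M^*)\leq\frac{\Psi_b-\Psi_{b+1}}{2\eta_b}+\frac{\xi_b^2}2 .$$
We have $\Psi_1\leq\nu^2N_0$ and $\frac1{2\eta_{b-1}}-\frac1{2\eta_b}\geq\frac1{4\sqrt{b\bar b}}$. Summation by parts and Lemma \ref{L:pot} bound the total by
$$\nu^2N_0+c\tau\ell-\frac14\sum_{b=2}^{\bar b}\frac{\Psi_b}{\sqrt{b\bar b}}.$$
Finally, $\bar b\tau<2T$ implies $\pi_e/b_e=\sqrt{\tau/(Tb_e)}\leq2/\sqrt{b\bar b}$ for $b<2b_e$. Each $\Psi_b$ occurs in at most two of the $\bar\Psi_e$, so $\sum_e\pi_e\bar\Psi_e\leq4\sum_{b=2}^{\bar b}\Psi_b/\sqrt{b\bar b}$.
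\end{proof}

Let $\Pc$ be the set of pairs $(t,h)$ such that $0\leq h<H$ and both $t$ and $t-h$ lie in one epoch $e\geq1$. The next lemma bounds the cost of using outdated iterates and the cost of exploration.

\begin{lemma}\label{L:lag}
We have
\begin{align}
\sum_{(t,h)\in\Pc}\norm{\widehat\Phi_h(M_{\ix{t-h}})}^2_{L_t}&\leq\sum_bf_b(M_b)+c\tau\ell,\label{eq:lag}\\
\sum_{(t,h)\in\Pc}\norm{\widehat G_hV^{1/2}_{\ix{t-h}}}^2_{L_t}&\lesssim r.\label{eq:explore}
\end{align}
\end{lemma}
\begin{proof}
Let $(t,h)\in\Pc$ and $b=b(t)$. Then $b-h-1\leq\ix{t-h}<b$. For $\ix{t-h}\leq b'<b$, non-expansiveness gives $\norm{M_{b'+1}-M_{b'}}_{\Gamma_{b'+1}}\leq\xi_{b'}$, and \eqref{eq:F} gives $\Gamma_{b+1}\preceq c(h+1)\Gamma_{b'+1}$. Also $F_{t,h}\preceq q_{t,h}\Gamma_{b+1}$. By \eqref{eq:diff},
$$\norm{\widehat\Phi_h(M_{\ix{t-h}})}^2_{L_t}-\norm{\widehat\Phi_h(M_b)}^2_{L_t}
\lesssim\rho^h\norm{M_b-M_{\ix{t-h}}}_{F_{t,h}}
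\lesssim\rho^h\sqrt{(h+1)q_{t,h}}\sum_{l=1}^{h+1}\xi_{b-l}.$$
By Cauchy--Schwarz and Lemma \ref{L:pot}, the sum of the right side over $t$ is at most
$$\rho^h(h+1)^{3/2}\Big(\sum_tq_{t,h}\Big)^{1/2}\Big(\tau\sum_b\xi_b^2\Big)^{1/2}\lesssim\rho^h(h+1)^2\tau\ell .$$
Summing over $h$ proves \eqref{eq:lag}, because the terms of $\sum_bf_b(M_b)$ outside $\Pc$ are non-negative.

For \eqref{eq:explore}, fix an epoch $e$ and let $\delta_b:=\Tr(Z_e(\Gamma_b^{-1}-\Gamma_{b+1}^{-1}))\geq0$. By telescoping and Lemma \ref{L:decay}, $\sum_{b=b_e}^{2b_e}\delta_b\lesssim1$. For a pair $(t,h)$ in this epoch and $b=b(t)$, put $O_{t,h}:=\Gamma^{-1}_{\ix{t-h}}-\Gamma_{b+1}^{-1}$, so that $0\preceq O_{t,h}\preceq\Gamma_1^{-1}$. Then
$$\norm{\widehat G_hV^{1/2}_{\ix{t-h}}}^2_{L_t}\leq2r_e\norm{F_{t,h}^{1/2}\Gamma_{b+1}^{-1}Z_e^{1/2}}_F^2+2r_e\norm{F_{t,h}^{1/2}O_{t,h}Z_e^{1/2}}_F^2 .$$
The first squared norms on the right sum to at most $\sum_b\Tr(Z_e\Gamma_{b+1}^{-1}F_b\Gamma_{b+1}^{-1})\leq\sum_b\delta_b\lesssim1$. Here we used
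$$\Gamma_b^{-1}-\Gamma_{b+1}^{-1}=\Gamma_{b+1}^{-1}(F_b+F_b\Gamma_b^{-1}F_b)\Gamma_{b+1}^{-1}.$$
By \eqref{eq:F}, the second squared norm is at most
$$\norm{F_{t,h}^{1/2}O_{t,h}F_{t,h}^{1/2}}\,\Tr(Z_eO_{t,h})\lesssim\frac{\rho^{2h}}{N_0}\sum_{b'=\ix{t-h}}^{b(t)}\delta_{b'} .$$
For fixed $h$, each $\delta_{b'}$ appears for at most $2\tau+h$ values of $t$. These terms thus sum to at most $c\sum_h\rho^{2h}(2\tau+h)/N_0\lesssim1$. Epoch $e$ therefore contributes at most $cr_e$. The $r_e$ grow geometrically and are at most $r$, so $\sum_er_e\lesssim r$.
\end{proof}

\subsection{Bound of the Individual Regret}\label{sec:D}
\noindent{\bf\itshape Proof of Theorem \ref{T:upper}:}
We divide all costs by $mC$ and show that the regret against $K$ is at most $c(r+\tau\ell)$. From here on, constants may depend on $c_0$. Each round of epoch $0$ has expected cost at most $c$. If $\tau\geq T$, all rounds are in epoch $0$ and $T\leq2\tau\ell$, so we are done. Otherwise $\ell\geq\log2$. Since also $H\lesssim\log(1+T)\leq\tau\ell$, we have $N_0\lesssim r+\tau\ell$. This covers epoch $0$, and it completes the proof if $N_0\geq T$. Assume now that $N_0<T$.

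\vspace{0.2cm}
\noindent{\bf (I)} {\it The cost of the auxiliary process.} By \eqref{eq:lin} and independence, for $e\geq1$,
$$\mathcal C_e:=\E\Big[\sum_{t\in\Ic_e}\norm{z_{j,t}}^2_{L_t}\,\Big|\,\Fc_e\Big]
\leq c\norm{z_{j,N_e}}^2+\sum_{t\in\Ic_e}\sum_{s=N_e+1}^t\norm{Y_{s,t-s}}^2_{L_t}.$$
The terms with $t-s\geq H$ contribute at most $cN_e\rho^{2H}\lesssim1$. For fixed $s\in\Ic_e$, Corollary \ref{C:resp} and \eqref{eq:diff} give
\begin{align*}
\sum_h\norm{Y^\omega_{s,h}}^2_{L_{s+h}}&\leq\sum_h\norm{\widehat\Phi_h(M_{\ix s})}^2_{L_{s+h}}+c\,\epsilon_e(M_{\ix s}),\\
\sum_h\norm{Y^\zeta_{s,h}}^2_{L_{s+h}}&\leq2\sum_h\norm{\widehat G_hV_{\ix s}^{1/2}}^2_{L_{s+h}}+c\norm{\Delta_e}^2,
\end{align*}
where the sums are over $h<H$ with $s+h\in\Ic_e$. With Lemma \ref{L:lag}, we obtain
$$\sum_{e\geq1}\mathcal C_e\leq\sum_bf_b(M_b)+c(r+\tau\ell)+c\sum_{e\geq1}\Big(1+\norm{z_{j,N_e}}^2+N_e\norm{\Delta_e}^2+\sum_{s\in\Ic_e}\epsilon_e(M_{\ix s})\Big).$$

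\noindent{\bf (II)} {\it The cost of the benchmark.} For $t>N_0\geq H$, identity \eqref{eq:bench} gives $\E\norm{z_t^K}^2_{L_t}\geq\sum_{h<H}\norm{\Phi_h(M^*)}^2_{L_t}$. By Corollary \ref{C:resp}(i) and \eqref{eq:diff}, on every sample path,
$$\frac{J_T(K)}{mC}\geq\sum_bf_b(M^*)-c\sum_{e\geq1}N_e\epsilon_e(M^*).$$

\noindent{\bf (III)} {\it Cancellation of the model error.} Combining (I), (II) and Theorem \ref{T:ons}, there is a constant $c_3$ such that
\begin{equation}\label{eq:total}
\sum_{e\geq1}\mathcal C_e-\frac{J_T(K)}{mC}\leq c(r+\tau\ell)+c_3\sum_{e\geq1}\Big(1+\norm{z_{j,N_e}}^2+N_e\norm{\Delta_e}^2+\Err_e\Big)-\frac1{16}\sum_{e\geq2}\pi_e\bar\Psi_e .
\end{equation}
We take expectations. Since $\bar e\lesssim\ell$, Corollary \ref{C:resp}(iii) bounds the contribution of the terms $1+\norm{z_{j,N_e}}^2$ by $c\ell$. We always have $N_e\norm{\Delta_e}^2+\Err_e\lesssim N_e$. These two terms thus contribute at most $cN_0$ for $e=1$, and at most $cT\Pr(\Ec^c)\lesssim1$ on $\Ec^c$. On $\Ec$ and for $e\geq2$, Lemmas \ref{L:ls} and \ref{L:transfer} and Young's inequality give
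$$c_3\big(N_e\norm{\Delta_e}^2+\Err_e\big)-\frac{\pi_e\bar\Psi_e}{16}\lesssim\frac{N_e\Xi_e}{\sqrt{mT}}+r_e(1+\Xi_e).$$
As $\E\,\Xi_e\lesssim1$, the expectations of the right side sum to at most $cr$. Hence the expectation of \eqref{eq:total} is at most $c(r+\tau\ell)$.

\vspace{0.2cm}
\noindent{\bf (IV)} {\it Return to Algorithm \ref{alg}.} In the auxiliary process, $\E\norm{\widehat\omega_{i,t}}^8\lesssim1$ by Corollary \ref{C:resp}(iii). So the probability that some $\widehat\omega_{i,t}$ has norm above $mT$ is at most $c(mT)^{-7}$. If this does not happen and $\Ec$ holds, the two processes coincide, by induction over the rounds. They therefore differ with probability at most $c(mT)^{-6}$.

In Algorithm \ref{alg} itself, $\norm{S_hM_b}+\norm{S_hV_b^{1/2}}\lesssim\rho^{2h}$ on every sample path, by the definition of $\Mc$ and Lemma \ref{L:decay}. The projection in line \ref{ln:clip} then gives $\norm{v_{j,t}}_{L^4}\lesssim mT$, and \eqref{eq:dyn} gives $\norm{z_{j,t}}_{L^4}\lesssim mT$. By Cauchy--Schwarz, the expected cost of the algorithm on the event that the processes differ is at most $cT(mT)^2(mT)^{-3}\lesssim1$. Costs are non-negative, so its expected cost exceeds that of the auxiliary process by at most $c$. As $K\in\Pi$ was arbitrary, the proof is complete. \qed

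\subsection{Lower Bound of the Individual Regret}\label{sec:E}
In this section, costs involve only the first coordinates of the state and the input, and $x_t,u_t$ denote these coordinates for the agent under consideration. Thus $x_{t+1}=x_t/2+\theta u_t+w_t$ with $w_t\sim\mathcal N(0,1)$. We may assume that all second moments are finite, since otherwise the regret is infinite on one of the instances below.

\begin{lemma}\label{L:ric}
For $\theta\in[0,1]$ and $\varrho\in[1,2]$, there is $p=p_{\theta,\varrho}\in[1,\frac43]$ with $p=1+\frac{p\varrho}{4(\varrho+p\theta^2)}$. Let $K_{\theta,\varrho}:=-\frac{p\theta}{2(\varrho+p\theta^2)}$. Then $K_{\theta,\varrho}E_{11}\in\Pi$, and every causal policy satisfies
$$\E\Big[\sum_{t<T}(x_t^2+\varrho u_t^2)+px_T^2\Big]=(T-1)p+(\varrho+p\theta^2)\sum_{t<T}\E(u_t-K_{\theta,\varrho}x_t)^2 .$$
\end{lemma}
\begin{proof}
The right side of the equation for $p$ maps $[1,\frac43]$ continuously into itself, so it has a fixed point. We have $|K_{\theta,\varrho}|\leq1$ and $\frac12+\theta K_{\theta,\varrho}=\frac{\varrho}{2(\varrho+p\theta^2)}\in(0,\frac12]$, which gives strong stability. Comparing coefficients shows that
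$$x^2+\varrho u^2+p(x/2+\theta u)^2=px^2+(\varrho+p\theta^2)(u-K_{\theta,\varrho}x)^2 .$$
Take expectations, use $\E x_{t+1}^2=\E(x_t/2+\theta u_t)^2+1$, and sum over $t<T$.
\end{proof}

\noindent{\bf\itshape Proof of Theorem \ref{T:lower}:}
It suffices to give one construction for each of the two terms. In both, the cost of round $T$ depends on the hidden parameter, but it is revealed only after all actions have been taken.

\vspace{0.2cm}
\noindent{\bf (I)} {\it The term $\sqrt{mT}$.} Let $\epsilon:=(mT)^{-1/4}$ and $\theta\in\{0,\epsilon\}$. Every agent has $Q_{i,t}=\frac C2E_{11}$ and $R_{i,t}=\frac C2E_{11}$ for $t<T$, and $Q_{i,T}=\frac C2p_{\theta,1}E_{11}$ and $R_{i,T}=0$. By Lemma \ref{L:ric},
\begin{equation}\label{eq:lb}
\Reg_T^j\geq\frac{mC}2\sum_{t<T}\E_\theta(u_{j,t}-K_{\theta,1}x_{j,t})^2,
\end{equation}
where $K_{0,1}=0$ and $|K_{\epsilon,1}|\geq\epsilon/4$. If some agent has $\sum_{t<T}\E_0u_{j,t}^2\geq\frac14\sqrt{T/m}$, we are done with $\theta=0$.

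Otherwise, let $\Pr_\theta$ be the joint law of all trajectories and of the internal randomness of the algorithm. The chain rule gives
$$\mathrm{KL}({\Pr}_0\,\|\,{\Pr}_\epsilon)=\frac{\epsilon^2}2\sum_{i=1}^m\sum_{t<T}\E_0u_{i,t}^2\leq\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $\frac14$. Fix any agent. For $t\geq2$, the state $x_t$ contains an independent standard Gaussian, so $\Pr_0(|x_t|\geq\frac12)\geq1-1/\sqrt{2\pi}>0.6$. This event therefore has mass at least $0.35$ under the measure $\min\{\Pr_0,\Pr_\epsilon\}$. Since $u^2+(u-K_{\epsilon,1}x)^2\geq K_{\epsilon,1}^2x^2/2$,
$$\E_0u_t^2+\E_\epsilon(u_t-K_{\epsilon,1}x_t)^2\geq\frac{\epsilon^2}{32}\cdot\frac14\cdot0.35\geq\frac{\epsilon^2}{400}.$$
We sum over the $T-2\geq T/3$ rounds $2\leq t<T$. By \eqref{eq:lb}, one of the two systems has regret at least $C\sqrt{mT}/4800$.

\vspace{0.2cm}
\noindent{\bf (II)} {\it The term $mD\log(1+T/D)$.} Here $\theta=1$ may be known to the agents. Let $D':=\lceil D/2\rceil$. If $m\geq2$, take two agents at distance $D$. Every agent is at distance at least $D'$ from one of them. So one of the two, say $j$, is at distance at least $D'$ from all members of a set $\mathcal S$ with $|\mathcal S|\geq m/2$. If $m=1$, take $\mathcal S=\{j\}$. In either case, a cost revealed in $\mathcal S$ in round $t$ cannot affect agent $j$ before round $t+D'$.

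Draw $\varphi$ uniformly from $[0,1]$ and set $\varrho:=1+\varphi$. Given $\varphi$, draw independent Bernoulli$(\varphi)$ bits $y_1,y_2,\ldots$, and let $l(t):=\lceil t/D'\rceil$. Agents outside $\mathcal S$ have zero costs. Agents in $\mathcal S$ have
$$Q_{i,t}=\tfrac C2E_{11},\quad R_{i,t}=\tfrac C2(1+y_{l(t)})E_{11}\quad(t<T),\qquad Q_{i,T}=\tfrac C2p_{1,\varrho}E_{11},\quad R_{i,T}=0 .$$
The pair $(x_t,u_t)$ of agent $j$ is a function of the noise, the internal randomness and $y_1,\ldots,y_{l(t)-1}$. Given $\varphi$, it is independent of $y_{l(t)}$, and so is the trajectory of the controller $K_{1,\varrho}E_{11}$. We may thus replace $1+y_{l(t)}$ by $\varrho$ in both expected costs. Averaging over the random instance, Lemma \ref{L:ric} gives
$$\E\,\Reg_T^j\geq\frac{mC}4\sum_{t<T}\E(u_t-K_{1,\varrho}x_t)^2
\geq\frac{mC}4\sum_{t=2}^{T-1}\E\,\mathrm{Var}\big(K_{1,\varrho}\,\big|\,y_1,\ldots,y_{l(t)-1}\big).$$
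For the second step, condition on the earlier bits, the noise and the internal randomness. This determines $(x_t,u_t)$, and only the bits carry information on $\varphi$. Then use $\E[x_t^2\,|\,y_1,\ldots,y_{l(t)-1}]\geq1$ for $t\geq2$.

Write $K'=K_{1,\varrho}$, which lies in $[-\frac12,-\frac16]$. Eliminating $p$ in Lemma \ref{L:ric} gives $\varrho=\frac{1+2K'}{K'(K'-3/2)}$, a Lipschitz function of $K'$ on this interval. The conditional variance of $K'$ is therefore at least an absolute constant times that of $\varphi$. After $l-1$ bits, the expected posterior variance of $\varphi$ is $1/(6(l+1))$. Finally,
$$\sum_{t=2}^{T-1}\frac1{l(t)+1}\geq\sum_{t=2}^{T-1}\frac{D'}{t+2D'}\geq D'\log\Big(1+\frac{T-2}{2+2D'}\Big)\geq\frac D{24}\log\Big(1+\frac TD\Big).$$
Some realization of the cost sequence has regret at least the average, which proves the claim. \qed

\begin{thebibliography}{99}
\bibitem{cohen18} A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, and K. Talwar, ``Online linear quadratic control,'' in {\it ICML}, 2018.
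\bibitem{cs} T.-J. Chang and S. Shahrampour, ``Regret analysis of distributed online LQR control for unknown LTI systems,'' {\it IEEE Trans. Automatic Control}, pp. 667--673, 2024; arXiv:2105.07310.
\bibitem{cassel22} A. Cassel, A. Cohen, and T. Koren, ``Rate-optimal online convex optimization in adaptive linear control,'' in {\it NeurIPS}, 2022; arXiv:2206.01426.
\bibitem{wan} Y. Wan et al., ``Optimal and efficient algorithms for decentralized online convex optimization,'' arXiv:2402.09173, 2024.
\bibitem{cs21} T.-J. Chang and S. Shahrampour, ``Distributed online linear quadratic control for linear time-invariant systems,'' in {\it American Control Conference}, 2021.
\bibitem{cs23} T.-J. Chang and S. Shahrampour, ``Regret analysis of distributed online control for LTI systems with adversarial disturbances,'' arXiv:2310.03206, 2023.
\bibitem{chang26} T.-J. Chang, ``A spectral filtering approach to regret analysis of distributed online control for linear dynamical systems,'' arXiv:2608.02375, 2026.
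\bibitem{sf20} M. Simchowitz and D. Foster, ``Naive exploration is optimal for online LQR,'' in {\it ICML}, 2020.
\bibitem{cassel20} A. Cassel, A. Cohen, and T. Koren, ``Logarithmic regret for learning linear quadratic regulators efficiently,'' in {\it ICML}, 2020.
\bibitem{wj} F. Wang and L. Janson, ``Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics,'' arXiv:2202.05799, 2022.
\bibitem{lee} B. D. Lee et al., ``Regret analysis of multi-task representation learning for linear-quadratic adaptive control,'' arXiv:2407.05781, 2024.
\bibitem{sim20} M. Simchowitz, ``Making non-stochastic control (almost) as easy as stochastic,'' in {\it NeurIPS}, 2020.
\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' {\it Machine Learning}, vol. 69, 2007.
\bibitem{agarwal19} N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh, ``Online control with adversarial disturbances,'' in {\it ICML}, 2019.
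\bibitem{sls} J. Anderson, J. Doyle, S. Low, and N. Matni, ``System level synthesis,'' {\it Annual Reviews in Control}, vol. 47, 2019.
\bibitem{ho} D. Ho and J. Doyle, ``Scalable robust adaptive control from the system level perspective,'' in {\it American Control Conference}, 2019.
\bibitem{qiu} H. Qiu, M. Zhang, and Y. Wan, ``Decentralized online exp-concave optimization,'' arXiv:2610.25017, 2026.
\bibitem{ahr} J. Abernethy, E. Hazan, and A. Rakhlin, ``Competing in the dark: An efficient algorithm for bandit linear optimization,'' in {\it COLT}, 2008.
\bibitem{hl} E. Hazan and K. Levy, ``Bandit convex optimization: Towards tight bounds,'' in {\it NeurIPS}, 2014.
\bibitem{ble} S. Bubeck, Y. T. Lee, and R. Eldan, ``Kernel-based methods for bandit convex optimization,'' in {\it STOC}, 2017.
\bibitem{corral} A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire, ``Corralling a band of bandit algorithms,'' in {\it COLT}, 2017.
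\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, {\it Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{janson} S. Janson, {\it Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\end{thebibliography}

\end{document}
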